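# Permanent associative memory in an engineered one-dimensional chain of active oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In equilibrium, a chain of oscillators with bounded interactions of finite range has one Gibbs state at every positive temperature, and hence no retrieval phase. We prove that active noise removes this obstruction. Fix any strength and any positive persistence time of Ornstein–Uhlenbeck noise, and any finite number of random patterns. We construct an infinite chain, with smooth, static, reciprocal pair interactions of finite range, that retrieves each pattern from a cue with independent errors at a prescribed rate below one half. It then retains the pattern for all time, with any prescribed accuracy. The interaction energies can be arbitrarily small, and retrieval survives sufficiently small additional forces. The couplings are engineered rather than Hebbian: they depend on the noise parameters, vary from site to site within a finite list, and involve an arbitrarily small fraction of hidden oscillators. The proof turns active noise into local logic by means of ratchets, and then corrects errors on all scales without a common clock.

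---

In physical models of associative memory, each stored pattern is a thermodynamic phase, protected by a free-energy barrier that grows with the system [1,2]. Living systems operate away from equilibrium, so it is natural to ask what they gain by doing so.

Du, Behera and Vaikuntanathan [3] studied this question for a fully connected network of oscillators driven by active, or temporally correlated, noise (see also [4]). Their simulations show that retrieval is more robust than under thermal noise. They explain this through an effective Hamiltonian [5] in which active noise deepens the existing wells, amplifying higher harmonics of the coupling more than lower ones. They suggest that strong nonlinearity may bring further benefits out of equilibrium. This raises a qualitative question: can activity and nonlinearity create a memory in an architecture where no equilibrium Hamiltonian has one?

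A one-dimensional chain is the sharpest test. If its interactions are uniformly bounded and have finite range, it has a unique Gibbs state at every positive temperature, with or without translation invariance [6]. See [7] for the corresponding relaxation of Langevin dynamics. The effective Hamiltonian of [3,5] is again of this kind, so it also predicts no memory.

Abstract update rules can evade this obstruction. Tsirelson [8] stored a bit in one dimension using rules that vary in space and time. Gács [9,10] did so with homogeneous rules, even without synchronization. Physical implementations of such automata have relied on a periodic drive [11,12] or on two baths at different temperatures. In particular, Stahl, Lake and Khemani [12] prove that a static spin Hamiltonian with two baths, in general with many-spin interactions, can approximate any continuous-time cellular automaton. Sliding two Ising chains past each other also gives long memory times [13].

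Here we show that the standard active Ornstein–Uhlenbeck dynamics is already enough. Every oscillator receives an independent copy of the same Gaussian noise, and all forces come from static one- and two-body potentials. To our knowledge, this is the first proof of multiple stationary states for a chain of this kind. We borrow the rectification of colored noise by ratchets from [14,15], redundancy from [16], and hierarchical simulation with its fault counting from [8–10]. Our automaton is hard-wired in space, like Tsirelson's, but generates its own timing. We analyze it in full and do not invoke Gács's theorem.

Section I defines the model and Sec. II states the result. Section III derives it from two propositions, and Sec. IV concludes. The propositions are proved in Appendices A and B.

## I. Model

The phases $\theta_i\in\mathbb R/2\pi\mathbb Z$, $i\in\mathbb Z$, have Hamiltonian

$$H=\sum_i V_i(\theta_i)+\sum_{0<j-i\le R}\Phi_{ij}(\theta_i,\theta_j).\tag{1}$$

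All potentials are smooth and come from one finite list, so the forces and their derivatives are uniformly bounded. The dynamics is

$$\dot\theta_i=-\partial_iH+\eta_i+f_i(t),\qquad \tau\,d\eta_i=-\eta_i\,dt+\sqrt{2T}\,dB_i.\tag{2}$$

The $B_i$ are independent Brownian motions. The noises $\eta_i$ are independent and stationary, with covariance $(T/\tau)e^{-|t-t'|/\tau}$.

For $f=0$, Eq. (2) is the dynamics of [3], and $(\theta,\eta)$ is a Feller process. The additional forces $f_i$ test robustness. They may be random, biased or nonconservative. We require only that they do not anticipate future increments of the $B_i$.

A periodic set of sites is *visible*, and the remaining sites are *hidden*. The patterns $\xi^1,\dots,\xi^p$ assign $\pm1$ to each visible site. The value $+1$ is represented by phase $0$, and $-1$ by phase $\pi$.

A *cue for pattern $\mu$ with error rate $\rho$* is the following initial condition. Each visible oscillator independently represents $-\xi_i^\mu$ with probability $\rho$, and $\xi_i^\mu$ otherwise. Every hidden oscillator starts at $0$. The noise is independent of the patterns and the cue.

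## II. Results

**Theorem 1.** *Fix $T,\tau>0$, $p\ge2$, $\rho\in[0,\frac12)$ and $\delta\in(0,\frac12)$. There exist constants $R,t_0,f_0>0$, a periodic set of visible sites of density at least $1-\delta$, a finite list of smooth potentials bounded in absolute value by $\delta$, and a rule for building (1) from the patterns, such that (a)–(c) below hold. The rule picks each term from the list using only its position and the pattern entries within distance $R$.*

*(a) Retrieval. Let the pattern entries be independent and uniform, and let $|f_i|\le f_0$. Starting from a cue for pattern $\mu$ with error rate $\rho$,*

$$\mathbb P\big(\xi_i^\mu\cos\theta_i(t)\ge1-\delta\big)\ge1-\delta\quad\text{for all visible }i\text{ and all }t\ge t_0.\tag{3}$$

*The probability is over the patterns, the cue and the noise.*

*(b) Coexistence. Let $f=0$. For every choice of patterns and every $\mu$, there is a stationary distribution $\nu_\mu$ of (2) with $\nu_\mu(\xi_i^\mu\cos\theta_i\ge1-\delta)\ge1-\delta$ for all visible $i$. Distinct patterns thus give distinct stationary states.*

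*(c) Finite systems. There is $c_0>0$ such that, for an unbounded set of sizes $N$, the construction can be made on a ring of $N$ oscillators with the same constants and the same list. Under the assumptions of (a), the bound in (3) then holds for $t_0\le t\le\exp(N^{c_0/\log\log N})$.*

By (3), the mean overlap with the pattern stays at least $1-3\delta$ forever. Since $\delta$ may be much smaller than $T$, large interaction energies play no role. The potentials are shallow but steep, and active noise responds to their steepness.

## III. Theory

### A. Automata without a common clock

An *automaton of size $\ell$*, where $\ell$ is a power of two, is a row of cells $c\in\mathbb Z$ with states in $\{0,1\}^\ell$. Cell $c$ has a rule $F_c$ that computes a new state from the states of cells $c-1,c,c+1$. The rule is a circuit of at most $\ell$ gates. Each gate is the AND of two *literals* (possibly negated bits), and each output is a gate. The first $q=\lceil\log_2p\rceil$ bits of a state form its *label*, which will name a pattern.

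A *history* gives each bit a value in $\{0,1,*\}$ at each time $t\ge0$, where $*$ means undetermined. A bit is *steady* on an interval if it is constantly $0$ or constantly $1$ there. Write $x_c(t)$ for the state of cell $c$. An interval $[s,t]$ is a *cycle* of this cell if the following hold.

- Neither $x_c(s)$ nor $x_c(t)$ contains $*$.
- $x_c(t)=F_c(y^-,x_c(s),y^+)$ for some $y^\pm\in\{0,1\}^\ell$ that agree with all bits of cells $c\pm1$ that are steady on $[s,t]$.
- Every bit of the cell with equal values at $s$ and $t$ is steady on $[s,t]$.

Divide space-time into *boxes* $(c,j)=\{c\}\times[jKu,(j+1)Ku]$, $j\ge0$. Distances between boxes are measured in the maximum norm on $(c,j)$.

A *$(u,K)$-run from the state $a$* is a history in which some boxes are declared *bad* and the others *good*. For each cell, every maximal interval of good boxes must be covered by consecutive cycles with durations in $[u,Ku]$. If $(c,0)$ is good, the first cycle must start at time $0$ in state $a_c$. Nothing is assumed about bad boxes.

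We also need a finer description. A *program* gives each cell $n$ bit variables, numbered $0,\dots,n-1$. Each variable has one instruction: the AND of two literals of other variables, its *operands*, in the same or adjacent cells. A *slot* for a variable is an interval with these properties.

- The other variables of the cell are steady, and the variable is not $*$ at either endpoint.
- If both operands are steady and the instruction gives $g$, then the variable ends at $g$. If it also starts at $g$, it is steady.

A *sweep* consists of $n$ consecutive slots, one for each variable in order. Runs of a program are defined as above, with sweeps in place of cycles.

An automaton of size $\ell$ has a program with $n=4\ell$. It copies the $2\ell$ neighboring bits, evaluates the $\ell$ gates, and copies the outputs to the $\ell$ state bits. Every sweep of this program is a cycle of the automaton.

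A random set is *$\varepsilon$-sparse* if it contains any $k$ given elements with probability at most $\varepsilon^k$. Union bounds give two rules:

- The union of two $\varepsilon$-sparse sets is $2\sqrt\varepsilon$-sparse.
- Suppose a box is bad only if one of at most $A$ associated elements lies in an $\varepsilon$-sparse set, and each element is associated with at most $A$ boxes. Then the bad boxes are $A\varepsilon^{1/A}$-sparse.

### B. Active noise executes programs

Give each cell $n+1$ consecutive oscillators: one for each variable, and one *clock*. Read a variable as $0$ if $\cos\theta\ge1-\delta$, as $1$ if $\cos\theta\le-1+\delta$, and as $*$ otherwise.

**Proposition 2.** *Fix $T,\tau,\varepsilon>0$, $\delta\in(0,\frac12)$ and $n$. There are $u,f_0>0$ and a finite list of smooth potentials bounded by $\delta$ with the following property. Every program with $n$ variables per cell has a Hamiltonian (1), with $R=2(n+1)$, whose terms are chosen from the list according to the instructions of the cells they involve. Suppose that $|f_i|\le f_0$, that the clocks start at $0$, and that the other oscillators start at prescribed phases in $\{0,\pi\}$. Then (2) produces a $(u,2)$-run of the program from the corresponding state, and its bad boxes are $\varepsilon$-sparse.*

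Each oscillator is a one-way ratchet powered by its noise. Other oscillators stop it by engaging a pawl. A narrow pawl exerts a large force but stores little energy, so the reaction on the controlling oscillator is negligible. Appendix A gives the proof.

### C. One level of error correction

The next proposition simulates a large *upper* automaton by a much smaller *lower* one. Upper cell $b$ is represented by *block* $b$, which consists of the lower cells $Qb,\dots,Qb+Q-1$. An upper box consists of $Q\times U$ lower boxes. The *territory* of the upper box $(b,j)$ is the set of lower boxes inside the upper boxes $(b',j')$ with $|b'-b|\le1$ and $|j'-j|\le4$.

**Proposition 3.** *There is an absolute constant $C$ with the following property. Let $\ell\ge q$, $K\ge2$ and $\ell'\ge Cq\log(\ell K)$ be powers of two, and put $Q=512\ell$. There is an integer $U$, with $Q\le U\le C\ell^3K^4$, such that each automaton $F$ of size $\ell$ has an automaton $F'$ of size $\ell'$ and an encoding of states $a\mapsto a'$ satisfying (i)–(iv).*

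*(i) On block $b$, the rules of $F'$ depend only on $F_b$, and $a'$ depends only on $a_b$. In $a'$, all cells of this block have the label of $a_b$. The rules of $F'$ read neighboring cells only through bits that vanish in every encoded state.*

*(ii) Each $(u,K)$-run of $F'$ from $a'$ determines a $(Uu/8,8K)$-run of $F$ from $a$. An upper box is bad exactly when its territory contains two bad lower boxes at distance greater than $10$.*

*(iii) Suppose upper cell $b$ has label $\mu$ at time $t$, and blocks $b-1,b,b+1$ have no bad lower box within time $UKu$ of $t$. Then every cell of block $b$ has label $\mu$ at time $t$.*

*(iv) A lower cell whose first box is good keeps its initial label throughout $[0,u]$.*

The logarithmic bound on $\ell'$ allows infinitely many levels to rest on cells of one fixed size. Appendix B gives the proof.

### D. Proof of Theorem 1

*The hierarchy.* Let $K_k=2\cdot8^k$, and let $\ell_k$ be the least power of two that is at least $A(k+1)$. For $A$ large, $\ell_k\ge Cq\log(\ell_{k+1}K_k)$ for all $k\ge0$. Proposition 3 therefore leads from level $k+1$ to level $k$, with constants $Q_k,U_k$.

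At a level $h$, take identity rules, and for each $\mu$ take the state with label $\mu$ in every cell and all other bits zero. Apply the proposition down to level $0$. Each cell has finitely many possible rules and states, so all of them stabilize along a subsequence $h\to\infty$. By (i), the limits $F^k$ and $a^k(\mu)$ satisfy

$$F^k=(F^{k+1})',\qquad a^k(\mu)=a^{k+1}(\mu)',$$

and every label in $a^k(\mu)$ is $\mu$.

*Retention of the label.* Consider a $(u,2)$-run of $F^0$ from $a^0(\mu)$ with $\varepsilon$-sparse bad boxes. By (ii), it determines a $(u_k,K_k)$-run at each level, with $u_k\to\infty$.

A bad level-$k$ box has a *witness set* of $2^k$ distinct bad level-$0$ boxes, all inside level-$k$ boxes at distance at most $5$ from it. This follows by induction. Boxes at distance greater than $10$ have disjoint witness sets, and $Q_k,U_k\ge5$ keeps their union within distance $5$ at the next level.

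A territory contains at most $27Q_kU_k$ boxes. The number $N_k$ of candidate witness sets for a given box therefore satisfies $N_0=1$ and $N_{k+1}\le(27Q_kU_kN_k)^2$. Hence

$$\mathbb P(\text{a given level-}k\text{ box is bad})\le(\Gamma\varepsilon)^{2^k},\qquad \Gamma=\prod_{j\ge0}(27Q_jU_j)^{2^{-j}}.\tag{4}$$

The product converges because $\log(Q_jU_j)=O(j+1)$. Set $\varepsilon=\delta/(4\Gamma^2)$.

Fix a level-$0$ cell $c$ and a time $t$. Let $\mathcal G$ be the event that, for every $k$, the territory of the level-$(k+1)$ box containing $(c,t)$ has no bad level-$k$ box. Then

$$\mathbb P(\mathcal G^c)\le\sum_{k\ge0}27Q_kU_k(\Gamma\varepsilon)^{2^k}\le\sum_{k\ge0}(\Gamma^2\varepsilon)^{2^k}\le\delta/2.\tag{5}$$

Assume $\mathcal G$, and let $t'\ge0$ satisfy $|t'-t|\le2u$. Choose $k$ with $u_k>t+2u$. By (iv), the level-$k$ cell above $c$ has label $\mu$ at time $t'$. Applying (iii) at each lower level, we obtain

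$$\text{on }\mathcal G,\text{ cell }c\text{ has label }\mu\text{ at all times within }2u\text{ of }t.\tag{6}$$

*Reading the cue and displaying the pattern.* We extend the program of $F^0$ by a flag, some working variables, and at least $n_0$ visible variables. In each sweep, cell $c$ does the following.

1. It finds the pattern $\hat\mu$ closest to its first $n_0$ visible bits, breaking ties by index.
2. It applies $F_c^0$. If the flag is $0$, it uses $a_c^0(\hat\mu)$ in place of its own state.
3. It sets the flag to $1$, and sets its visible bits to the pattern named by its new label. Labels that name no pattern are treated as pattern $1$.

For step 3, note that $(\xi_i^1,\dots,\xi_i^p)$ takes at most $2^p$ values. The cell computes the corresponding $2^p$ functions of its label, and each visible variable copies one of them. The number of hidden variables thus depends only on $p$ and $n_0$. We pad it to be the same in all cells, and add visible variables until their density is at least $1-\delta$.

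By Hoeffding's inequality, the first value of $\hat\mu$ computed from the cue is wrong with probability at most $p\,e^{-n_0(1-2\rho)^2/8}$. These errors are independent across cells. Choose $n_0$ so that this probability is at most $\varepsilon'$. Then apply Proposition 2 with sparsity $\varepsilon'$, conditionally on the patterns and the cue.

Declare $(c,j)$ bad for $F^0$ if $(c,j)$ or $(c,j-1)$ is bad for the program. Also declare $(c,0)$ bad if the cue gives the wrong $\hat\mu$ in cell $c$. By the sparsity rules, this set is $\varepsilon$-sparse once $\varepsilon'$ is small in terms of $\varepsilon$ alone.

A sweep that follows another sweep starts with flag $1$, so it is a cycle of $F^0$. If $(c,0)$ is good, the first sweep computes from $a_c^0(\mu)$. During that sweep we redefine the history of the state bits that neighbors do not read. They start at their values in $a_c^0(\mu)$, are steady if they end at the same values, and are $*$ in between otherwise. This does not affect the cycles of neighboring cells. By (i), the remaining bits already start at the correct value $0$. We thus have a $(u,2)$-run of $F^0$ from $a^0(\mu)$.

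Let $t\ge t_0=4u$. On $\mathcal G$, both the sweep containing $t$ and the preceding sweep end with label $\mu$, by (6). The visible variables are therefore steady and correct at time $t$. Together with (5), this proves (a).

*Stationary states.* For arbitrary patterns, start with all flags equal to $1$ and with state $a^0(\mu)$. The same argument gives (3). The time averages of the law of $(\theta,\eta)$ are tight, and any limit point is stationary by the Feller property. The event in (3) is closed, so the bound passes to the limit. This proves (b).

*Rings.* Stop the hierarchy at level $h$, on a ring of three cells with identity rules. The proofs of both propositions and of (4) are local and apply unchanged. A top cell keeps its label as long as its boxes are good. This replaces the use of (iv), and adds at most $3(t/2u+2)4^{-2^h}$ to the error (5). For large $h$ and $t\le\exp(2^h)$, the addition is below $\delta/2$.

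Finally, $N=3(n+1)\prod_{k<h}Q_k$, so $\log N$ is of order $h\log h$. Hence $2^h\ge N^{c_0/\log\log N}$ for some $c_0>0$, which proves (c). ∎

## IV. Conclusion

Active noise can sustain an associative memory in a geometry where equilibrium has no retrieval phase at any positive temperature. This holds for every noise strength and every positive persistence time, with a suitably chosen pair Hamiltonian.

The result supports the suggestion of [3] that nonlinearity is a resource out of equilibrium. It also shows that this resource goes beyond a renormalization of the energy. Our chain has several stationary states, whereas every bounded effective Hamiltonian of finite range has one Gibbs state. There is no conflict with the small-$\tau$ expansion at fixed $H$, since our curvatures are much larger than $1/\tau$.

The theorem is an existence result. The range $R$ is very large, the tolerance $f_0$ is very small, and we have not included additional thermal noise. We do not address translation-invariant couplings or couplings with only a few harmonics.

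## Appendix A: Details of the ratchet construction

We prove Proposition 2. The parameters are chosen in the order $\Delta,\Lambda,M,\gamma,w$. Constants in $O(w)$ may depend on everything chosen before $w$.

### 1. The noise

Divide time into *steps* of length $\Delta\ge\max(2,\tau)$. Put $v=4$ for variable oscillators and $v=2\pi/(20n)$ for clocks. For each of the two types, define $L$ by

$$\Delta\,\mathbb E(\eta-L)_+=v.$$

Then $L\to\infty$ as $\Delta\to\infty$. The Ornstein–Uhlenbeck process has spectral gap $1/\tau$, so

$$\operatorname{Var}\int_0^\Delta(\eta-L)_+\,dt\le2\tau v\,\frac{\mathbb E(\eta-L)_+^2}{\mathbb E(\eta-L)_+}.$$

For a Gaussian variable, the last ratio tends to zero as $L\to\infty$.

Given $\varepsilon_1>0$, we can therefore choose $\Delta$, and then $\Lambda$ and $M$, so that $L>0$ and the following conditions hold in a step with probability at least $1-\varepsilon_1$.

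- **(N1)** $|\eta|\le\Lambda$ throughout the step, and $\eta\le L-2$ during its first two time units.
- **(N2)** $\int(\eta-L)_+dt\le1.05v$ and $\sum_I\big(\int_I(\eta-L)\,dt\big)_+\ge0.95v$, where $I$ runs over $M$ equal subintervals of the step.

For (N2), note that the sum converges to the integral as $M\to\infty$, because $\eta$ is continuous.

Failures of these conditions are sparse. Let $E$ be the failure event of one step. By Hölder's inequality, the operator $\varphi\mapsto\mathbb E[\mathbf 1_E\,\varphi(\eta_{\rm end})\mid\eta_{\rm start}]$ has norm at most $\varepsilon_1^{1/4}$ from $L^4$ to $L^2$. Nelson's theorem [17] states that the Ornstein–Uhlenbeck semigroup at time $t$ is a contraction from $L^2$ to $L^4$ when $e^{2t/\tau}\ge3$.

Alternating these two bounds, $k$ nonadjacent steps of one oscillator all fail with probability at most $\varepsilon_1^{k/4}$. Different oscillators have independent noises. Keeping only the even or only the odd steps shows that the set of failures is $\varepsilon_1^{1/8}$-sparse.

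### 2. The Hamiltonian

For each type, choose a smooth $1$-periodic function $S\ge-L$ with mean zero and the following shape. It equals $-L$ on the *ramp* $[0,1-\gamma]$. It is nondecreasing on the *edge* $[1-\gamma,1-\gamma/2]$. It is at least $\Lambda+2$ at the *peak* $1-\gamma/2$. For small $\gamma\le0.01$, it suffices to add to $-L$ a symmetric bump of integral $L$ on $[1-\gamma,1]$.

Let $w$ be $\pi$ divided by a large integer. Each oscillator feels the on-site force $S(\theta/w)$, which derives from a periodic potential of size $O(w)$.

Each variable oscillator also has two *pawls*, indexed by $g\in\{0,1\}$. Let $\beta$ be a smooth bump supported in $[\frac14,\frac34]$, with $0\le\beta\le1$ and $\beta(\frac12)=1$. Choose a smooth periodic function $\Pi_g=O(w)$ with

$$\Pi_g'(\theta)=(\Lambda+2)\,\beta\big((\theta-g\pi)/w\big)\quad\text{on }[g\pi,g\pi+w].$$

Elsewhere $\Pi_g'$ vanishes, except for a compensating term of size $O(w)$ on $[\pi/3,2\pi/3]$. The *center* of pawl $g$ is $g\pi+w/2$.

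Consider variable $r$. Let $\lambda_1,\lambda_2\in[0,1]$ be smooth functions of the phases of its operands, equal to the values of the two literals whenever the operands are not $*$. Let $\chi_r\in[0,1]$ be a smooth function of the cell's clock. With the clock phase measured in units of its $v$, take $\chi_r=0$ on $[20r+3,20r+9]$ and $\chi_r=1$ outside $(20r+2,20r+10)$. Add to $H$ the term

$$\kappa_0\Pi_0(\theta)+\kappa_1\Pi_1(\theta),\qquad \kappa_0=2\chi_r+2-\lambda_1-\lambda_2,\quad \kappa_1=2\chi_r+\lambda_1+\lambda_2-1,\tag{A1}$$

where $\theta$ is the phase of variable $r$. This is a sum of one- and two-body terms of size $O(w)$, drawn from a finite list.

Pawl $g$ is *engaged* if $\kappa_g\ge1$ and *released* if $\kappa_g\le0$. Both pawls are engaged when $\chi_r=1$. If the operands are not $*$ and the instruction gives $g$, then pawl $g$ is engaged, and the other pawl is released whenever $\chi_r=0$.

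Set $f_0=w\exp(-\max|S'|/w)$, with the maximum taken over both types. Apart from $S$, the noise and the bumps of its own pawls, each oscillator feels a total force $O(w)$. This includes all reactions from (A1). We take $w$ so small that this force is below $1$.

The functions $\lambda_1,\lambda_2$ are constant near $0$ and $\pi$. Hence, on the edge that follows a pawl, the equation of motion is exactly

$$\dot\theta=S(\theta/w)+\eta+f.\tag{A2}$$

### 3. An oscillator does not balance on an edge

For an oscillator and a step, consider one more condition.

- **(N3)** No solution of (A2) with $|f|\le f_0$, started from the oscillator's phase at the beginning of the step, stays in one edge for a unit of time.

Let $G$ be the increment of the oscillator's Brownian motion over that unit of time. Condition on the past and on the Brownian bridge. Then $G$ is standard normal, and $\eta=G\psi+\hat\eta$, where $\psi(t)=\sqrt{2T}(1-e^{-t/\tau})$ and $\hat\eta$ is fixed.

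Suppose two values $G_1<G_2$ both violate (N3). Since $S$ is nondecreasing on the edge, the difference $X$ of the two solutions satisfies

$$\dot X=a(t)X+(G_2-G_1)\psi+e(t),\qquad X(0)=0,$$

with $0\le a\le\max|S'|/w$ and $|e|\le2f_0$. Therefore

$$w\ge X(1)\ge(G_2-G_1)\int_0^1\psi\,dt-2w.$$

The violating values of $G$ thus lie in an interval of length $O(w)$. Given the past, failures of (N3) are independent across oscillators and have probability $O(w)$. Conditioning step by step shows that they form an $O(w)$-sparse set.

Call a step of an oscillator *regular* if (N1)–(N3) hold. By taking $\varepsilon_1$ and then $w$ small, we make the irregular steps as sparse as we wish.

### 4. Motion during regular steps

By (N1), the velocity is positive at every peak and negative at the center of an engaged pawl. So an oscillator never retreats by more than $w$, and never advances through the center of an engaged pawl.

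*Speed.* Suppose that no pawl pushes the oscillator backward during a step. On each subinterval $I$, its displacement is at least $-w$, and also at least $\int_I(\eta-L)\,dt-O(w)$. By (N2), it advances by at least $0.9v$ in the step, for small $w$.

For a clock, the net length of ramp traversed is at most $\int(\eta-L)_+dt+O(w)$. Ramps fill a fraction $1-\gamma\ge0.99$ of each period. So a clock advances by between $0.9v$ and $1.1v$ per step.

*Parking.* A variable oscillator is *parked at $g$* if it lies between the center of pawl $g$ and the preceding peak. For small $w$ it then has value $g$. It stays parked while that pawl is engaged.

We claim that if both pawls are engaged during two consecutive regular steps, the oscillator ends up parked, wherever it starts.

Consider the open arc between the center of a pawl and the next peak. This arc cannot be entered. If the oscillator starts in it, then by (N3) it either leaves the arc or is on the ramp at some time in the first unit. On the ramp its velocity is at most $-1$, by (N1). So it has left the arc by time $2$.

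If the oscillator were never parked during the second step, it would therefore feel no pawl. It would then advance by at least $3.6>\pi$, and so pass through a parking arc. This contradiction proves the claim.

### 5. Slots and boxes

Consider a period in which all steps of a cell's oscillators are regular. Take as slot $r$ the time between the first passages of the clock through $20r$ and $20(r+1)$, in units of $v$, in each revolution. During this time, both pawls of every other variable are engaged.

By the speed bounds, the slot contains a full step with $\chi_r=0$. It ends with a stretch that contains at least two full steps and on which $\chi_r=1$. So all variables are parked at the end of each slot, and hence at the start of the next.

Suppose that all variables start parked, that the operands are steady, and that the instruction gives $g$. Then pawl $g$ is engaged throughout the slot. If variable $r$ starts at $g$, it stays there. Otherwise it becomes parked at $g$ by the end of the step with $\chi_r=0$, since it would otherwise advance by at least $3.6$ in that step. This verifies the definition of a slot.

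A sweep takes between $16n$ and $32n$ steps. Put $u=16n\Delta$. Declare $(c,j)$ good if all steps of the cell's oscillators are regular in the boxes $j-2,\dots,j+1$ that exist.

The two earlier boxes leave time for a complete preliminary revolution, after which all variables are parked. The later box lets the last sweep finish. At time $0$, all variables are already parked and a sweep begins. We thus have a $(u,2)$-run.

Each box is associated with a number of steps bounded in terms of $n$, and each step with at most four boxes. The bad boxes are therefore $\varepsilon$-sparse for small $\varepsilon_1$ and $w$. ∎

## Appendix B: Details of the error correction

We prove Proposition 3, in time units with $u=1$. Each block will execute the program of $F_b$, which has $n=4\ell$ variables. Set

$$d=16QK,\quad D=4d,\quad W=4KD,\quad P=16QK^2D,$$

$$m=256K,\quad \Theta=3KP,\quad U=16mnP.$$

### 1. The protocol

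*Storage.* A block stores the $n$ variables and a *pointer* in $\mathbb Z/nm\mathbb Z$. Each of these $n+1$ quantities has seven *replicas*. A replica is a lower cell holding one value, its *word*. We place the replicas $11$ cells apart, avoiding the first cell of the block. They fit because $77(n+1)<Q$.

*Bus.* Block $b$ has a loop of $6Q$ registers that passes through blocks $b-1,b,b+1$. The loop consists of a right-moving and a left-moving lane, joined at both ends. The cells along it have addresses $1,\dots,3Q$. Each register has four fields: address, answer, data, and a strobe bit.

In each cycle, a register copies its predecessor on the loop, with two exceptions. A replica that copies a message with its own address puts its word in the answer field. The right-moving register of the first cell of block $b$, called the *source*, is written by that cell as follows.

*Rounds.* The first cell counts its cycles modulo $P$. A *round* is one period of this counter, starting from $0$. During a round, the source presents the addresses $0,\dots,4QK^2-1$ in turn, each for four *phases* of $D$ cycles. In the first cycle of each second phase, it copies the returning answer into its data field, which otherwise stays unchanged. The strobe is set to $1$ in each third phase and to $0$ otherwise. The answer field of the source is $0$.

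*Records.* A cell *hears* a message if, at the start of a cycle, its right-moving register on its own block's bus has strobe $1$. Each cell records the data that it hears for certain addresses.

- Every replica records the seven replicas of the pointer.
- A replica of a variable also records the replicas of that variable and of its operands.
- Every cell records the replicas of the block's label bits. In each cycle, it sets its own label to their bitwise majority.

*Updates.* Each replica has a timer in $\{0,\dots,W-1\}$ that counts down to zero, by one per cycle. On hearing the last address with its timer at zero, the replica sets the timer to $W-1$ and performs an *update*.

Let $z$, the *pointer reading*, be the most frequent recorded pointer value, with ties broken in a fixed way. Variable $r$ is *enabled* if $z\in[rm+m/4,\,rm+m/2)$. The replica forms a *proposal*:

- for the pointer, $z+1$;
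- for an enabled variable, its instruction applied to the majorities of the records of its operands;
- for any other variable, the majority of the records of that variable.

The replica keeps a list of its last four proposals, including this one. If all four agree, it *adopts* their value as its word.

*Encoding.* In $a'$, the words of the state variables are given by $a_b$, and all other words are $0$. Each list consists of four copies of the word. Labels and label records agree with $a_b$. Everything else, including the buses, is $0$.

A cell has $O(q+\log\ell K)$ bits. Its rule consists of $O(q)$ comparisons, increments, decrements and selections on fields of $O(\log\ell K)$ bits. So it fits in size $\ell'$. Neighbors are read only through the buses, which proves (i). The first cycle reproduces the initial label, which proves (iv).

### 2. Clean rounds

Fix a block $b$. From now on, bad lower boxes are those of blocks $b-1,b,b+1$, and all time intervals are intersected with $[0,\infty)$.

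Suppose that a bit copied into a register is steady on $[t-2K,t+2K]$, with no bad boxes nearby. Then the register has that value at both ends of its cycle containing $t$, and hence at $t$. This also holds in the first cycle, because all registers start at $0$.

Iterate this around the loop, assuming no bad box within time $d$ of $t$. An address, data or strobe bit that is steady at the source on $[t-d,t+d]$ then has the same value in every register on $[t-K,t+K]$. Likewise, if the address and a bit of the addressed word are steady on $[t-d,t+d]$, that bit returns correctly in the answer.

Each phase holds its message for a time of at least $D-1\ge3d$. More than $2d$ away from bad boxes, two things follow. A cell can hear only within time $d+K$ of a third phase, and it then hears the address and data of that phase. Every cell hears at least once in each complete third phase.

Call a round *clean* if it is more than $2d$ away from every bad box. In any round, away from bad boxes, the last address is heard only within an interval of length $KD+2d+2K<W$. This allows at most one update. In a clean round all timers have expired by then, since this takes time at most $KW\le P/4$. Words change only at updates, which follow all the readings. We conclude:

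**(B1)** *In a clean round, every replica of block $b$ refreshes its records and then updates exactly once. All seven replicas of a quantity make the same proposal. Records from block $b$ equal the words held at the start of the round. A record from a neighboring block is correct if the bit is steady during the round.*

### 3. Bursts and recovery

Define bad upper boxes as in (ii). Fix a maximal interval of good upper boxes of cell $b$, and work in the union of their territories. There, two bad lower boxes are either at distance at most $10$, or more than $5UK$ apart in time, since otherwise they would violate the goodness of one territory.

The bad boxes therefore form *bursts* of diameter at most $10$, separated by more than $5UK$. A burst *hits* a cell if it contains one of its boxes. It hits at most one replica of block $b$.

The *gap* of a burst runs from the end of the last clean round before it, or from time $0$, to the start of the first clean round after it. A gap has at most three parts:

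1. a partial round;
2. the time span of the burst, enlarged by $2d$ on both sides, of length at most $11K+4d<W$;
3. a partial round starting from an arbitrary counter value.

So a gap lasts at most $3KP$. A replica that is not hit updates at most once in each part. Its list therefore retains the last clean proposal throughout the gap. At time $0$, the initial word plays the role of that proposal. This gives:

**(B2)** *A replica that is not hit can adopt only the proposal of the current or most recent clean round.*

From the fourth of several consecutive clean rounds onward, all seven lists of a quantity coincide. So either all seven replicas adopt or none does. Suppose the proposal depends only on the quantity's own words. If no adoption occurs in rounds four to six, the proposals of rounds four to seven are equal. Hence:

**(B3)** *If four consecutive clean rounds make the same proposal, all seven replicas adopt it. For the pointer, or for a variable that is not enabled, all seven replicas adopt together in one of the last four of any seven consecutive clean rounds.*

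*The pointer.* Call the pointer *settled* if all seven words equal some $z$, and the lists coincide with newest entry $z$ or $z+1$. It is settled initially. By (B3), it is also settled after any seven consecutive clean rounds. A settled pointer remains settled during clean rounds, and advances by one every four rounds.

Suppose it is settled at $z$ when a gap begins. By (B2), at least six replicas are not hit and lie in $\{z,z+1\}$ when the gap ends.

As long as these six take at most five values, the most frequent word occurs at least twice. It is therefore held by one of them. By induction, after the $k$th following clean round, for $k\le3$, the six words lie in $\{z,\dots,z+k+1\}$. By (B3), the pointer is then settled by the seventh round, at a value in $\{z+1,\dots,z+5\}$. All readings during these seven rounds lie in $\{z,\dots,z+5\}$.

*The variables.* Call a variable *firm at $g$* if its most recent clean proposal is $g$ and all its replicas hold $g$. We allow one exception: a replica hit by a burst, until four clean rounds have followed that burst.

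By (B2) and (B3), a variable stays firm at $g$ as long as its clean proposals equal $g$. In particular, it stays firm while it is not enabled. Also by (B3), any variable is firm after $14$ clean rounds in which it is not enabled, because seven of them are consecutive.

### 4. The upper run

Define the upper history as follows. A variable has value $g$ at time $t$ if at least four of its replicas are steady at $g$ on $[t-\Theta,t+\Theta]$. Otherwise its value is $*$. A variable that is firm at $g$ throughout $[t-\Theta-K,t+\Theta+K]$ has value $g$ at time $t$, since at most one burst affects this interval.

Once the pointer has settled, lift its readings to the integers. Let slot $r$ begin with the first clean round whose reading is at least $rm$. It belongs to variable $r$ modulo $n$. When we start from the initial state, slot $0$ begins at time $0$.

Readings advance by one every four rounds, except for a deviation of at most five during the seven rounds after a gap. Successive gaps are more than $mn$ rounds apart, by a factor of at least $70$. Since $m\ge512$, each slot has the following properties.

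- It contains between $2m$ and $8m$ clean rounds, and at most one gap.
- Only its own variable is ever enabled, and this happens in at least four consecutive clean rounds.
- At least $m/2$ of its clean rounds precede the first enabled round, and at least $m/2$ follow the last.

A variable is firm from $14$ clean rounds after its last enabled round until it is next enabled. Since $(m/2-14)P>\Theta+K$, its upper value is steady during all other slots. In particular, it is not $*$ at the endpoints of its own slot.

Suppose that the operands are steady during the slot in the upper history, and that the instruction gives $g$. A round lasts at most $KP\le\Theta$. So in each clean round of the slot, at least four replicas of each operand are steady at the correct value. By (B1), every enabled round proposes $g$.

By (B3), the variable becomes firm at $g$, and it remains so. If it began the slot at $g$, it is firm at $g$ throughout, and its upper value is steady. This verifies the definition of a slot. The argument assumes nothing about whether the neighboring upper cells follow their rules.

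A sweep lasts between $2mnP=U/8$ and $n(8m+3)KP\le UK$, as required.

It remains to check that sweeps cover the chosen interval of good boxes. Let its first box be $(b,j)$.

If $j\ge4$, the pointer settles during box $j-4$. A complete revolution of the pointer, starting from a multiple of $nm$, ends by the end of box $j-2$. Every variable has then been firm, so all later sweeps are valid.

If $j\le3$, the territories reach back to time $0$. At that time the pointer is settled and all variables are firm, so all sweeps are valid and the first starts from $a_b$.

In either case, the territories extend four boxes beyond the interval, which lets the last sweep finish. Sweeps are cycles of $F_b$, so (ii) follows.

### 5. Labels

Under the assumptions of (iii), all rounds that meet $[t-\Theta,t+\Theta]$ are clean. For each label bit, four replicas are steady at the correct value on this interval.

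If $t\ge\Theta$, a complete round lies in $[t-\Theta,t-2K]$. It makes the records of those four replicas correct in every cell of the block. If $t<\Theta$, these records are correct initially. In both cases, all later recordings up to time $t+K$ come from rounds inside $[t-\Theta,t+\Theta]$, so they are also correct.

Each cell therefore has label $\mu$ at both ends of its cycle containing $t$, and hence at $t$. This proves (iii). ∎
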